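# How long can transformed weights keep a particle filter on an unstable signal?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Clipping the importance weights of a particle filter is known to preserve convergence over a fixed horizon. We study what it can gain over long horizons. We consider models with nondegenerate additive Gaussian noise whose state splits into a uniformly expanding, observable component of dimension $d\ge1$ and a contracting component. The data are drawn from the model, and the filter propagates $N$ particles independently with the model kernel. We prove that the longest time for which such a filter can keep a particle near the signal, over all weighting and resampling rules, is $\exp\{\Theta(N^{2/(d+2)}\log N)\}$. The standard filter lasts at most a polynomial time. Started from a dispersed sample, and with its weights clipped at a fixed, exponentially small level, it lasts at least $\exp\{N^{c}\}$ steps for some $c>0$. Clipping attains the optimal exponent $2/(d+2)$ when the expanding component is linear, and in the whole class if the clipped weights are divided by local particle counts. With $4N$ additional particles, posterior expectations of bounded functions are estimated with error $N^{-1/2+o(1)}$, in probability, at each time within these horizons.**

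## I. Introduction

A particle filter (PF) follows a hidden signal by simulating candidate states, weighting them with the observations and resampling. Its most serious failure is the loss of track, when no particle remains near the signal. If the dynamics are unstable, the gap then grows exponentially and reweighting cannot close it.

Míguez and Koblents [1] proposed to make the sequential importance resampling (SIR) filter more robust by using transformed importance weights (TIWs), obtained by clipping the largest weights [2], [3]. They proved convergence over a fixed horizon, and their simulations showed much smaller errors than those of SIR with sharp likelihoods. Later analysis showed that moderate clipping preserves the Monte Carlo rate of importance sampling [4]. These results establish that clipping does little harm. We ask how much robustness a transformation of the weights can provide, and whether clipping comes close to that limit.

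Time-uniform error bounds for PFs are known under mixing or Lyapunov conditions on the dynamics [5]–[7]. They are also known for some non-ergodic signals when the sampling step uses the observations [8]. Bounds that depend logarithmically on the horizon $T$ hold in models whose potentials confine the particles; see [9] and [7, Sec. 1.1]. On the negative side, an unstable linear Gaussian evolution can make the standard algorithm diverge for every fixed $N$ [6]. In a worst-case path-sampling problem, all myopic particle methods need $\Omega(\log T/\log\log T)$ particles [10]. None of these works determines the horizon that the best weighting rule can reach on an unstable signal.

We determine it for Gaussian-noise models with $d$ uniformly expanding, observable directions and any number of contracting ones. The PFs under study sample from the model kernel, and the data come from the model.

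- The optimal lifetime is $\exp\{\Theta(N^{2/(d+2)}\log N)\}$ (Theorem 1). Equivalently, a horizon $T$ requires order $(\log T/\log\log T)^{1+d/2}$ particles, and this many suffice. SIR needs a power of $T$.
- Clipping at a fixed level, from a dispersed initial sample, gives a stretched exponential lifetime. Its exponent is optimal if the expanding component is linear, or if the TIWs are divided by local particle counts (Theorem 2).
- The bias of the TIWs can be removed at a constant factor in cost. The resulting estimates have nearly the Monte Carlo rate, in probability, at each time within these horizons (Theorem 3).

The exponent comes from a competition between two accidents. If the particles cover a ball of radius $r$, the signal jumps out of it with probability about $e^{-r^2}$. Inside the ball, a hole too wide to be repaired opens with probability about $\exp\{-N(\log N)^{1+d/2}/r^d\}$. Proper weights keep $r$ at order $\sqrt{\log N}$. A clipping level sets $r$ directly, so it can balance the two risks.

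Several ingredients have precedents. Forcing a failure with a burst of noise is classical in sequential decoding [11]. Equalizing particle counts over cells is the idea of weighted ensembles [12] and fitness sharing [13]. Section V uses the martingale decomposition of [5] and the pairwise coupling of [14], [15].

Section II introduces the models and the lifetime. Section III finds the optimal lifetime, Section IV analyzes clipping and Section V treats accuracy. An example follows in Section VI, and Section VII concludes.

## II. Background

### A. Unstable state-space models

Write states as $x=(u,s)\in\mathbb R^d\times\mathbb R^{d_s}$, with $d\ge1$ and $d_s\ge0$. The signal $X_t=(U_t,S_t)$ and the observations are
$$X_0=W_0,\qquad X_t=a(X_{t-1})+W_t\quad(t\ge1),\qquad Y_t=h(X_t)+V_t\quad(t\ge0).\tag{1}$$
Here $a$ and $h$ are Borel maps. The vectors $W_t,V_t$ are independent, centered and Gaussian, with fixed nonsingular covariances. For any sequence of states $x_l$, we call $\omega_l=x_l-a(x_{l-1})$ its *noises* and $Y_l-h(x_l)$ its *residuals*.

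Throughout the paper we assume that there are $B<\infty$, $\lambda>1$, $\theta\in(0,1)$ and an integer $m\ge0$ with the following properties.

**(A1)** $a(x)=(F(u)+b(x),\,a_s(x))$, where $|b(x)|\le B$ and $|a_s(x)|\le\theta|s|+B$. The map $F$ is a bijection of $\mathbb R^d$ with $\lambda|u-u'|\le|F(u)-F(u')|\le B|u-u'|$.

**(A2)** $|h(x)-h(x')|\le B(1+|x-x'|)$.

**(A3)** (Observability.) Any two sequences $x_{0:m}$ and $x'_{0:m}$ satisfy
$$|u_0-u_0'|\le B\Big(1+|s_0|+|s_0'|+\sum_{l=0}^m|h(x_l)-h(x_l')|+\sum_{l=1}^m(|\omega_l|+|\omega'_l|)\Big).$$

Let $k(x'|x)$ be the transition density and $g_t(x)$ the likelihood of $Y_t$. The filter $\pi_t$ is the law of $X_t$ given $Y_{0:t}$, and the predictor $\xi_t$ is its law given $Y_{0:t-1}$. We write $\hat u_t=E[U_t|Y_{0:t-1}]$ and $(f,\mu)=\int f\,d\mu$. Closed balls are denoted $\mathbb B(x,r)$. Constants $c,C>0$ may depend on the model and change between occurrences, but they do not depend on $N$ or $t$. We always take $N$ sufficiently large.

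Put $D(x,x')=|u-u'|+|s|+|s'|$. Then $|a(x)-a(x')|\le C(1+D(x,x'))$. Every sequence of states satisfies
$$|s_t|\le\theta^{t-j}|s_j|+\sum_{l=j+1}^t\theta^{t-l}(B+|\omega_l|)\tag{2}$$
and
$$D(x_j,X_j)+D(x_{j+m+1},X_{j+m+1})\le C\Big[1+|s_j|+|S_j|+\sum_{l=j}^{j+m}\big(|Y_l-h(x_l)|+|V_l|+|\omega_{l+1}|+|W_{l+1}|\big)\Big].\tag{3}$$
To obtain (3), apply (A3) at time $j$ and then iterate (A1) $m+1$ times. Assumption (A1) also gives
$$|F^{-1}(z)-U_{t-1}|\le\lambda^{-1}\big(|z-U_t|+B+|W_t|\big).\tag{4}$$

*Lemma 1:* For some $c>0$, both $Ee^{c|S_t|^2}$ and $Ee^{c|U_t-\hat u_t|^2}$ are bounded uniformly in $t$.

*Proof:* The first bound follows from (2). For the second, let $X'_{0:t}$ be a conditionally independent copy of $X_{0:t}$ given $Y_{0:t-1}$. Its noises, its contracting components and its residuals up to time $t-1$ have the same laws as those of $X$. By (3), $|U_t-U_t'|$ is sub-Gaussian uniformly in $t>m$. For $t\le m$ this holds because $a$ has linear growth. Now apply Jensen's inequality to $U_t-\hat u_t=E[U_t-U_t'\,|\,X_{0:t},Y_{0:t-1}]$. ∎

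### B. Particle filters and their lifetime

A *selection scheme* is an algorithm of the following form.

**Initialization.** Choose $x_0^{(1)},\dots,x_0^{(N)}$ independently of $(X,Y)$.

**Recursive step.** At time $t\ge1$:

1) Choose ancestors $A_t^1,\dots,A_t^N\in\{1,\dots,N\}$ by any randomized rule based on $Y_{0:t}$ and the past of the algorithm.
2) Set $x_t^{(i)}=a(x_{t-1}^{(A_t^i)})+\omega_t^{(i)}$, where the $\omega^{(i)}_t$ are fresh independent copies of $W_0$.

SIR draws the ancestors independently, with probabilities proportional to $g_{t-1}(x_{t-1}^{(i)})$. The class also contains the filter of [1], and any other combination of weight transformation, resampling method and resampling schedule. We write $\xi_t^N=\frac1N\sum_i\delta_{x_t^{(i)}}$.

The *lifetime* of a scheme is
$$T_N=\inf\{t\ge0:\Delta_t\ge\ell\},\qquad\text{where}\quad \Delta_t=\min_i|u_t^{(i)}-U_t|,\quad \ell=\kappa\sqrt{\log N}.$$
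Here $\kappa$ is any sufficiently large fixed constant. In particular, the $N+2$ noise vectors of one step all have norm at most $\ell$ with probability at least $1-1/N$. The next lemma shows that $\ell$ is a point of no return.

*Lemma 2:* Let $\lambda_1=(1+\lambda)/2$. For every selection scheme, given the history up to a finite $T_N$, with probability at least $1-1/N$ we have $\Delta_{T_N+j}\ge\lambda_1^j\ell$ for all $j\ge0$.

*Proof:* By (A1), $\Delta_{t+1}\ge\lambda\Delta_t-2B-|W_{t+1}|-\max_i|\omega_{t+1}^{(i)}|$. The claim follows by induction if, for each $j$, the noises at time $T_N+j+1$ have norm at most $(\lambda-\lambda_1)\lambda_1^j\ell/3$. This fails with probability at most $CN\sum_{j\ge0}\exp\{-c\lambda_1^{2j}\ell^2\}\le1/N$. ∎

By Lemma 1, the set $\{|u-\hat u_t|<\ell/2\}$ contains the signal and almost all the mass of $\pi_t$, with probability tending to 1. After $T_N$ it typically contains no particle, so no choice of weights can approximate $\pi_t$.

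The following elementary bound serves as a baseline.

*Proposition 1:* For SIR, started from the prior or from any sample with $s_0^{(i)}=0$, there is $C$ such that $P(T_N\le N^C)\to1$.

*Proof:* Divide time into blocks of $\lceil C\log N\rceil$ steps. Consider a block at whose start all contracting components have norm at most $N$. With conditional probability at least $1/2$, two things hold before its last step: all noises are at most $\ell$, and no selected particle has weight below $N^{-3}$ times the largest.

By (2), the contracting components are then at most $C\ell$ in the second half of the block. While $\Delta_t<\ell$, the largest weight there is at least $e^{-C\ell^2}$, so the selected particles have residuals at most $C\ell$. By (3), either $T_N$ has already occurred or all particles lie within $C\ell$ of the signal before the last step.

In the last step, with probability at least $N^{-C}$, the particle noises are at most $\ell$ while the $u$-part of $W_t$ exceeds a large multiple of $\ell$. This forces $\Delta_t\ge\ell$. So $T_N$ occurs by the end of the block with conditional probability at least $N^{-C'}$. By (2), the condition on the contracting components holds throughout $N^{C'+1}$ blocks with probability tending to 1. ∎

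Partition $\mathbb R^d$ into unit lattice cubes $J$, called *cells*, with centers $z_J$. A particle belongs to the cell containing its component $u$. We say that a scheme *covers the signal up to time $\bar T=\bar T(N)$* if there is $\alpha>0$ such that
$$\inf_{t\le\bar T}P\big(\text{each cell with }|z_J-U_t|\le\log N\text{ holds at least }N^\alpha\text{ particles at time }t\big)\to1.$$

## III. The optimal lifetime

*Theorem 1:* Consider model (1) under (A1)–(A3), and let $\Lambda=N^{2/(d+2)}\log N$. There are $c,C>0$ such that, for all large $N$:

(a) Every selection scheme satisfies $E\,T_N\le e^{C\Lambda}$.

(b) Some selection scheme satisfies $P(T_N\le e^{c\Lambda})\le e^{-c\Lambda}$ and covers the signal up to time $e^{c\Lambda}$.

In both parts of the proof we take $r=\sqrt\Lambda$, so that
$$N r^{-d}(\log N)^{1+d/2}=r^2=\Lambda.\tag{5}$$

*Proof of (a):* We bound from below the probability that a hole opens among the particles and the signal jumps into its image.

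Let $\omega^u$ be the $u$-part of a noise vector. Define $\psi(z)=P(|z+\omega^u|\le3\ell)$ and $\varphi=-\log(1-\psi)$. The complement of any ball of radius $3\ell$ contains a half-space at distance at most $3\ell$ from the origin, so $\varphi\le C\ell^2$. Also $\int\psi=C\ell^d$. Hence $\{\psi>1/2\}$ has volume at most $C\ell^d$, while $\varphi\le2\psi$ off this set. It follows that $\int\varphi\le C\ell^{d+2}$.

Fix $t\ge1$. Condition on the history up to time $t-1$, on $(X_t,Y_t)$ and on the ancestors $A_t^i$. The vectors $u_t^{(i)}$ are then independent Gaussians with known means $\bar u^{(i)}$, and they are independent of $U_{t+1}$. The density of $U_{t+1}$ is at least $e^{-Cr^2}$ on a ball $\mathbb B$ of radius $r$.

Let $\mathcal H$ be the event that $|u_t^{(i)}-F^{-1}(U_{t+1})|>3\ell$ for all $i$. By Jensen's inequality, its conditional probability is at least
$$e^{-Cr^2}\int_{\mathbb B}\exp\Big\{-\sum_i\varphi\big(\bar u^{(i)}-F^{-1}(v)\big)\Big\}dv\ \ge\ e^{-Cr^2}\,|\mathbb B|\,\exp\Big\{-\frac{NB^d}{|\mathbb B|}\int\varphi\Big\}\ \ge\ e^{-C\Lambda}.$$
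We used that $F$ enlarges volumes by a factor of at most $B^d$, and then (5). The bound does not depend on the choice of ancestors.

Independently of $\mathcal H$, with probability at least $1/2$, all $|\omega_{t+1}^{(i)}|$ are at most $\ell$. On both events $\Delta_{t+1}\ge3\lambda\ell-B-\ell\ge\ell$. Thus in every two steps the track is lost with conditional probability at least $e^{-C\Lambda}/2$, which proves (a). ∎

*Proof of (b):* The *targets* at time $t$ are the cells with $|z_J-\hat u_t|\le r$. There are order $r^d$ of them. Put $n=N/r^d$.

At time 0, distribute the particles as evenly as possible over the points $(z_J,0)$, where $J$ ranges over the targets. At time $t\ge1$, the *parent* of a target $J$ is a particle minimizing $|u_{t-1}^{(i)}-F^{-1}(z_J)|$. Call $J$ *easy* if this minimum is at most $\sqrt d$, and *hard* otherwise. Divide $N/2$ offspring equally among all targets, and another $N/2$ equally among the hard targets, rounding down. The offspring allotted to a target are generated from its parent. Any remaining offspring have arbitrary ancestors.

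Fix a small $\epsilon>0$ and a horizon $\bar T$. By Lemma 1, outside an event of probability $C\bar Te^{-c\Lambda}$, we have $|U_t-\hat u_t|\le\epsilon r$ and $|W_t|\le\epsilon r$ for all $t\le\bar T$. Condition on such a realization of $(X,Y)$. By (4), each target $J$ at time $t$ satisfies
$$|F^{-1}(z_J)-\hat u_{t-1}|\le\lambda^{-1}(r+2\epsilon r+B)+\epsilon r\le(1-\epsilon)r.$$

Let $\rho=\eta\sqrt{\log N}$ with $\eta>0$ small, and let $M=\lceil(\log N)^{d+2}\rceil$. We propagate two properties, both true at time 0:

- (I) At most $M$ targets are empty.
- (II) Every point of $\mathbb B(\hat u_t,(1-\epsilon)r)$ is within $3\rho$ of some $u_t^{(i)}$.

Assume that they hold at time $t-1$.

*Hard targets.* If $J$ is hard, then $F^{-1}(z_J)$ lies in an empty target of time $t-1$. Since $F$ is Lipschitz, (I) leaves at most $CM$ hard targets. By (II), each offspring allotted to a hard target lands in it with probability at least $ce^{-C\rho^2}\ge N^{-1/10}$, for $\eta$ small. Therefore all hard targets are occupied, except with probability $CM\exp\{-cN^{9/10}/M\}\le e^{-\Lambda}$.

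*Easy targets.* Each offspring allotted to an easy target lands in it with probability at least $c$. All of them miss it with probability at most $e^{-cn}$, independently over the targets. More than $M$ easy targets are missed with probability at most $(Cr^de^{-cn})^M\le e^{-\Lambda}$. This gives (I) at time $t$.

*Wide holes.* Let $z$ be a cell center within $(1-\epsilon)r+\sqrt d$ of $\hat u_t$. At least $c\rho^d$ targets have centers within $\rho$ of $z$. If one of them is hard, it is occupied, so a particle lies within $2\rho$ of $z$. Otherwise, at least $cn\rho^d$ offspring have means within $3\rho/2$ of $z$. Each falls outside $\mathbb B(z,2\rho)$ with probability at most $e^{-c\rho^2}$. By (5), they all do so with probability at most $\exp\{-cn\rho^{d+2}\}\le e^{-c'\Lambda}$. A union bound over $z$ gives (II) at time $t$.

Each step thus fails with probability at most $e^{-c\Lambda}$. Property (II) implies $\Delta_t\le3\rho<\ell$. Taking $\bar T=e^{c_1\Lambda}$ with $c_1$ small proves the lifetime bound.

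Finally, the same estimates show that at any fixed time $t-1<\bar T$ no target is empty, with probability tending to 1 uniformly in $t$. All targets at time $t$ are then easy, and Chernoff's bound puts at least $cn$ particles in each. The same count holds at time 0 by construction. Hence the scheme covers the signal. ∎

## IV. Particle filters with weights clipped at a fixed level

### A. The algorithms

The scheme of Theorem 1(b) uses $F^{-1}$ and the exact predictive mean, so it is only a benchmark. We now show that simple TIWs come close to it.

In this section, scale the Gaussian likelihood so that $g_t(x)=1$ when the residual vanishes. Choose a radius $r$ and set $\tau=e^{-r^2}$. Draw the $u_0^{(i)}$ independently and uniformly from $\mathbb B(0,r)$, and set $s_0^{(i)}=0$. Then run SIR, with multinomial resampling at every step, using either
$$\breve w_t^{(i)}=\min\{g_t(x_t^{(i)}),\tau\}\tag{6}$$
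or
$$\breve w_t^{(i)}=\min\{g_t(x_t^{(i)}),\tau\}\big/n_t^{(i)},\tag{7}$$
where $n_t^{(i)}$ is the number of particles in the cell of $x_t^{(i)}$.

Rule (6) is the transformation of [1], with a fixed threshold, as in [3], in place of an order statistic. It uses nothing but the weights. Rule (7) also uses the expanding coordinates.

### B. Lifetime

*Theorem 2:* Consider model (1) under (A1)–(A3), in any of the following cases.

(a) The TIWs are (7) and $r=N^{1/(d+2)}$.

(b) The TIWs are (6), $F$ is linear, $b=0$ and $r=N^{1/(d+2)}/\log N$.

(c) The TIWs are (6) and $r=N^\beta$, where $\beta>0$ is fixed and sufficiently small, depending on the model.

Then there is $c>0$ such that $P(T_N\le e^{cr^2})\le e^{-cr^2}$ for large $N$, and the filter covers the signal up to time $e^{cr^2}$.

*Proof:* We begin with estimates shared by the three cases. Fix a small $\epsilon>0$, and let $\bar T=e^{c_1r^2}$ with $c_1$ chosen last. Outside an event of probability $C\bar Te^{-cr^2}$, we have $|W_t|,|V_t|\le\epsilon^2r$ for all $t\le2\bar T$. Condition on such a realization of $(X,Y)$.

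At each step we exclude certain *rare* events. These have conditional probability at most $e^{-cr^2}$, given that none has occurred before. Factors polynomial in $N$ are absorbed in this bound. For small $c_1$, a union bound excludes all rare events up to time $2\bar T$. It then suffices to show that each cell with $|z_J-U_t|\le\log N$ holds $N^\alpha$ particles.

It is rare for a particle noise to exceed $\epsilon^2r$. By (2), all contracting components are therefore at most $C\epsilon^2r\le\epsilon r/2$. For $\epsilon$ small, (A2) and (4) give
$$|u-U_t|\le2\epsilon r,\ \ |s|\le\epsilon r\quad\Longrightarrow\quad G_t(x):=\min\{1,g_t(x)/\tau\}=1,\tag{8}$$
$$|z-U_t|\le\epsilon r+\epsilon^2r\quad\Longrightarrow\quad|F^{-1}(z)-U_{t-1}|\le\epsilon r-\sqrt d.\tag{9}$$
Call a cell *inner* at time $t$ if $|z_J-U_t|\le\epsilon r$.

While some inner cell is occupied, the TIWs sum to at least $\tau$. A particle with $g_t\le\tau^2$ is then selected with probability at most $N^2\tau$, which is rare. All other selected particles have residuals at most $Cr$. Apply (3) along ancestral lines, or use (A1) directly if $t\le m$. Provided an inner cell was occupied at all earlier times, we get
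$$|u_t^{(i)}-U_t|\le Cr\quad\text{for all }i.\tag{10}$$

In cases (b) and (c) we use the block length $L=\lceil(d+2)\log_\lambda r\rceil$.

*Case (a).* We show that every inner cell always holds at least $cNr^{-d}=cr^2$ particles. At time 0, failure is rare by Chernoff's bound. Suppose the claim holds up to time $t$.

By (8), each inner cell has total TIW exactly $\tau$. No cell has more, and by (10) at most $Cr^d$ cells are occupied. So each inner cell is selected with probability at least $cr^{-d}$.

If $J$ is inner at time $t+1$, then (9) places $F^{-1}(z_J)$ in an inner cell of time $t$. An offspring from that cell lands in $J$ with probability at least $c$. The count in $J$ is therefore binomial with mean at least $cNr^{-d}$, with a constant that does not depend on the earlier counts. It is rare for the count to fall below half its mean. This closes the induction.

*Case (b).* Write $F(u)=\mathbf Fu$, and let $\phi$ be the density of $\omega^u$. Let $q_t$ be the common density of the $u_t^{(i)}$ given the particles up to time $t-1$. Put $\mathbb B_t=\mathbb B(U_t,\epsilon r)$ and $\underline q_t=\inf_{\mathbb B_t}q_t$. We prove by induction that $\underline q_t\ge c_2r^{-d}$, for a constant $c_2$ fixed below. Chernoff's bound then gives the required cell counts. The claim holds at time 0.

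Assume it up to time $j$. The density $q_{j+1}$ is proportional to
$$R(z)=\frac{|\det\mathbf F|}N\sum_iG_j(x_j^{(i)})\,\phi(z-\mathbf Fu_j^{(i)}).$$
Introduce the Markov operator $\mathcal Aq(z)=E\,q(\mathbf F^{-1}(z-\omega^u))$. The conditional mean $\bar R$ of $R$ is at most $\mathcal Aq_j$ everywhere. By (8), (9) and the Gaussian tails, it is at least $\mathcal Aq_j-N^{-2}$ on $\mathbb B_{j+1}$. Also $\mathcal Aq_j\ge\underline q_j/2$ on that ball.

By Bernstein's inequality, outside a rare event,
$$|R(z)-\bar R(z)|\le\bar R(z)/L+CLr^2/N.$$
This holds simultaneously on $\mathbb B(U_{j+1},N)$, by a grid of mesh $1/N$ and the Lipschitz continuity of $\phi$. Outside that ball, (10) gives $R\le N^{-2}$. Our choice of $r$ makes $Lr^2/N=o(r^{-d}/L)$. Hence, for a normalizing factor $\sigma_j>0$,
$$q_{j+1}\le\sigma_j\big[(1+1/L)\mathcal Aq_j+\underline q_j/L\big]\ \text{ on }\mathbb R^d,\qquad q_{j+1}\ge\sigma_j(1-2/L)\mathcal Aq_j\ \text{ on }\mathbb B_{j+1}.\tag{11}$$

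Now suppose that (11) holds for all $j<t$. Let $t_0=\max\{t-L,0\}$, $\Sigma_j=\sigma_j\cdots\sigma_{t-1}$ and $\tilde q=\mathcal A^{t-t_0}q_{t_0}$. Fix $z\in\mathbb B_t$. By (9), the chain with operator $\mathcal A$ started at $z$ visits $\mathbb B_{t-1},\dots,\mathbb B_{t_0}$ in turn, with probability at least $1-N^{-2}$. The densities $q_j$ are uniformly bounded. Iterating the lower bound in (11) therefore gives
$$q_t(z)\ge\tfrac1{16}\Sigma_j\underline q_j\quad(t_0\le j<t),\qquad q_t(z)\ge\tfrac18\Sigma_{t_0}\big(\tilde q(z)-\underline q_{t_0}\big).\tag{12}$$

By (10), $q_t$ gives mass at least $1/2$ to a ball $\mathbb B(U_t,C'r)$, where $C'$ does not depend on $c_2$. For $z'$ in this ball we claim that $\tilde q(z')\le\tilde q(z)+\underline q_{t_0}$. If $t_0=0$, this holds because $\sup q_0=\underline q_0$. If $t_0>0$, then $q_{t_0}$ is a mixture of translates of $\phi$, and $\mathcal A$ divides Lipschitz constants by $\lambda$. Thus $|\tilde q(z')-\tilde q(z)|\le Cr\lambda^{-L}\le Cr^{-d-1}\le\underline q_{t_0}$.

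Iterating the upper bound in (11) and using (12), we obtain
$$q_t(z')\le e\Big[\Sigma_{t_0}\tilde q(z')+\frac1L\sum_{j=t_0}^{t-1}\Sigma_j\underline q_j\Big]\le e\,(40+16)\,q_t(z).$$
Integrating over $z'$ yields $\underline q_t\ge cr^{-d}$ with $c$ independent of $c_2$. Choosing $c_2\le c$, and small enough for time 0, closes the induction.

*Case (c).* Consider a block of times $t,\dots,t+L$. For a starting point $x$ with $|s|\le\epsilon r/2$, let $x_0=x,x_1,\dots$ follow the model kernel, and put
$$Q_jf(x)=E\Big[f(x_j)\prod_{l<j}G_{t+l}(x_l)\Big].$$
For a sequence $v_{0:j}$ in $\mathbb R^d$, define $e_l=v_l-F(v_{l-1})$ and $I(v)=\frac12\sum_l\|e_l\|^2$. Here $\|\cdot\|$ is the Mahalanobis norm of $\omega^u$.

*Step 1: a lower bound.* Let $1\le j\le L$ and let $J$ be inner at time $t+j$. If $v_0=u$, $v_j=z_J$ and $I(v)\le3\log N$, then
$$Q_j1_J(x)\ge r^{-C}e^{-1.1\,I(v)}.\tag{13}$$
Indeed, $|e_l|\le C\sqrt{\log N}$, so backward induction with (9) places each $v_l$ within $\epsilon r$ of $U_{t+l}$. Require $u_l$ to lie in the unit cube centered at $v_l$, and the $s$-part of the $l$-th noise to be at most $C\sqrt{\log N}$. The $u$-noise needed is $e_l+O(1)$. Given it, the $s$-noise is Gaussian with mean $O(\sqrt{\log N})$ and fixed covariance. So step $l$ succeeds with conditional probability at least $ce^{-0.55\|e_l\|^2}$. Along such a path all factors $G$ equal 1, by (2) and (8). Since $c^L\ge r^{-C}$, (13) follows.

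*Step 2: comparison with the total mass.* Paths with a noise above $r$, or a residual above a large multiple of $r$, contribute at most $1/N$ to $Q_L1(x)$. By (3), all other paths end within $C_3r$ of $U_{t+L}$, for some constant $C_3$. Let $I_*$ be the minimum of $I(v)$ over sequences $v_{0:L}$ from $u$ to that ball. Since $b$ is bounded, $Ee^{0.9I(u_{0:L})}\le C^L$. Therefore
$$Q_L1(x)\le r^Ce^{-0.9I_*}+1/N.$$

Suppose $I_*\le2\log N$, and take a minimizer $v$ with increments $e_l$. For $J$ inner at time $t+L$, set $v_L'=z_J$, then $v'_{l-1}=F^{-1}(v_l'-e_l)$ for $l=L,\dots,2$, and $v_0'=u$. Only the first increment changes, and it changes by at most $Cr\lambda^{1-L}\le1$. Hence $I(v')\le1.1I_*+C$, and (13) gives $Q_L1_J(x)\ge r^{-C}e^{-1.21I_*}$. If instead $I_*>2\log N$, then $e^{-0.9I_*}\le1/N$. In both cases,
$$Q_L1(x)\le r^{C_4}\big[(Q_L1_J(x))^{2/3}+1/N\big].\tag{14}$$

Next apply (13) with $v_l=F^{-(j-l)}(z_J)$ for $l\ge1$. After enlarging $C_4\ge d$, we get $Q_j1_J\ge r^{-C_4}$ on the cell containing $F^{-j}(z_J)$. By (9), this cell is inner at time $t$. The constant $C_4$ does not depend on $\beta$.

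*Step 3: the particles.* Let $C_5=2C_4+1$. Take $\beta\le1/4$ so small that $LN^{-1/4}\le\frac12r^{-C_4-C_5}$. Assume that every inner cell has $\xi_t^N$-mass at least $r^{-C_5}$. At time 0, failure of this assumption is rare. Then
$$p_{j,J}:=(Q_j1_J,\xi_t^N)\ge r^{-C_4-C_5}$$
whenever $1\le j\le L$ and $J$ is inner at time $t+j$.

Put $\gamma_j^N=\xi^N_{t+j}\prod_{l<j}(G_{t+l},\xi_{t+l}^N)$. For $0\le f\le1$, the difference $(f,\gamma_j^N)-(Q_jf,\xi_t^N)$ telescopes into $j$ terms. Each is a factor in $[0,1]$ times a conditionally centered average of $N$ independent variables with values in $[0,1]$. By Hoeffding's inequality, the difference exceeds $LN^{-1/4}$ in absolute value with probability at most $2Le^{-2\sqrt N}$. Exclude this rare event for $f=1$ and for the indicators of all inner cells.

Since $(1,\gamma_j^N)\le1$, each inner cell has mass at least $p_{j,J}/2\ge N^{-1/4}$ throughout the block. At its end, (14) and Jensen's inequality give
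$$\xi_{t+L}^N(J)=\frac{(1_J,\gamma_L^N)}{(1,\gamma^N_L)}\ge\frac{p_{L,J}/2}{3r^{C_4}p_{L,J}^{2/3}}\ge\tfrac16r^{-2C_4-1/3}\ge r^{-C_5}.$$
The assumption is thus restored for the next block. ∎

## V. Approximation of the filter

### A. Removing the bias

The populations above are much wider than $\pi_t$. To estimate $\pi_t$, we use one of them as a *guide* from which short SIR runs are started.

In this section $L=\lceil C_L\log N\rceil$, where $C_L\ge1$ is a large constant, and $n_0=\lceil\sqrt{\log N}\rceil$.

1) Run SIR from the prior up to time $3L$.
2) For each $t_0\in\{L,2L,\dots\}$, draw $N$ particles independently and uniformly from the guide at time $t_0-n_0$. Propagate them for $n_0$ steps without weighting. Then run SIR on them from $t_0$ to $t_0+3L$.
3) For $t\le3L$, let $\pi_t^N$ be the weighted empirical measure of the first run. For $t>3L$, use the run with $2L<t-t_0\le3L$.

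At most four runs are active at once. The whole procedure is therefore a selection scheme with $5N$ particles.

### B. Convergence

*Theorem 3:* Consider model (1) under (A1)–(A3). Let the guide be any scheme of Theorem 1(b) or Theorem 2, and let $\bar T$ be the horizon stated there. If $C_L$ is large enough, then for every $\delta>0$
$$\sup_{t\le\bar T}\ \sup_{|f|\le1}\ P\big(|(f,\pi_t^N)-(f,\pi_t)|>N^{-1/2+\delta}\big)\longrightarrow0.$$
The test function may depend measurably on $(X,Y)$.

Below, "w.h.p." means with probability tending to 1, uniformly in the time indices. Fix a small $c_0>0$. Call a probability measure $\mu$ *$p$-good at time $j$* if
$$\mu(\mathbb B(X_j,1))\ge p\qquad\text{and}\qquad(e^{c_0|s|^2},\mu)\le N.$$

For $0<\delta<1$, the predictor $\xi_j$ is $N^{-\delta}$-good except with probability $N^{-\delta/2}$. To see this, cover $\mathbb B((\hat u_j,0),\log N)$ by $(\log N)^{C}$ sets of diameter at most 1. Given $Y_{0:j-1}$, the state $X_j$ falls in one of these sets having $\xi_j$-mass below $N^{-\delta}$ with probability at most $(\log N)^CN^{-\delta}$. Lemma 1 controls both the complement of the ball and the moment condition.

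Let $\pi_t^\mu$ be the exact filter started from the predictor $\mu$ at time $t_0$. Let $\pi_t^{\mu,N}$ be its SIR approximation.

*Lemma 3:* Let $C_L$ be large and fix $\delta>0$. W.h.p., $(X,Y)$ is such that the following hold for all $p\ge1/N$, all $\mu$ that are $p$-good at $t_0$, all $|f|\le1$ and all $t\in[t_0,t_0+3L]$.

(i) If $t\ge t_0+L$, then $|(f,\pi_t^\mu)-(f,\pi_t)|\le1/N$.

(ii) For $0<z\le1$, $\ P\big(|(f,\pi_t^{\mu,N})-(f,\pi_t^\mu)|>z\,\big|\,X,Y\big)\le N^\delta/(Npz^2)$.

*Proof:* Scale $g_l$ as a probability density in $Y_l$. Let $H_{j,t}(x)$ be the conditional density of $Y_{j:t}$ given $X_j=x$. By (2) and the law of large numbers, w.h.p.
$$\sum_l\big(|W_l|^2+|V_l|^2+|S_l|^2\big)\le CL,\qquad\max_l\big(|W_l|+|V_l|+|S_l|\big)\le\log\log N,$$
where $l$ ranges over $[t_0,t_0+3L]$. W.h.p. all predictors in this window are also $N^{-\delta}$-good. Restricting paths to the balls $\mathbb B(X_l,1)$ gives
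$$\inf_{\mathbb B(X_j,1)}H_{j,t}\ge\exp\Big\{-C\sum_{l=j}^t\big(1+|W_l|^2+|V_l|^2+|S_l|^2\big)\Big\}\ge e^{-CL}.\tag{15}$$

*Step 1: forgetting.* The constants in this step do not depend on $C_L$. Let $\mathcal E$ be $|s_{t_0}|^2$ plus the sum of the squared noises and residuals of a path $x_{t_0:t}$. For small $c$, the unnormalized posterior integral of $e^{c\mathcal E}$ is at most $NC^L$. By (15), the normalizing constant is at least $e^{-CL}/N$. Hence $\mathcal E\le CL$ with posterior probability at least $1-e^{-L}$. On this event, (2) and (3) give $\sum_{l>t_0+m}D(x_l,X_l)^2\le CL$.

Take independent posterior paths $x$ and $x'$, started from $\mu$ and from $\xi_{t_0}$. Let $\chi_l$ be the indicator that $|W_l|\le D_0$ and that both paths satisfy $D(\cdot,X_\cdot)\le D_0$ at times $l-1$ and $l$. For a large constant $D_0$, we have $\sum_l\chi_l\ge L/2$ with probability at least $1-2e^{-L}$. The product $k_l=k(x_l|x_{l-1})k(x_l'|x'_{l-1})$ satisfies $c_3\chi_l\le k_l\le C$ for some $c_3>0$.

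In the integral of $f(x_t)-f(x_t')$, write $k_l=c_3\chi_l+(k_l-c_3\chi_l)$. Expand according to the first $l$ at which the first summand is chosen. Each such term vanishes, because its integrand changes sign when $x_{l:t}$ and $x'_{l:t}$ are exchanged. The remaining term is at most $2[(1-c)^{L/2}+2e^{-L}]$ in absolute value. This proves (i) for $C_L$ large.

*Step 2: comparison of likelihoods.* Let $P_{j,t}=(H_{j,t},\xi_j)$ and $\Gamma=\{x:|s|\le\log N\}$. We show that w.h.p., for all $j\le t$ in the window,
$$\sup_\Gamma H_{j,t}\le N^{3\delta}P_{j,t},\qquad\inf_{\mathbb B(X_j,1)}H_{j,t}\ge N^{-2\delta}P_{j,t}.\tag{16}$$
Each exceptional event below has probability $o(L^{-2})$, so we may fix $j,t$ and drop these subscripts.

Goodness of $\xi_j$ gives $P\ge N^{-\delta}\inf_{\mathbb B(X_j,1)}H$. The likelihood ratio $P/H(X_j)$ has mean 1, so Markov's inequality gives $P\le N^\delta H(X_j)$. It remains to prove
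$$\inf_{\mathbb B(X_j,1)}H\ge N^{-\delta}H(X_j),\qquad\sup_\Gamma H\le N^\delta H(X_j).\tag{17}$$
If $t-j\le m$, both follow from $H\le C$ and the first inequality in (15). Otherwise write $H=g_jH^+$, where $H^+(x)=\int k(x'|x)H_{j+1,t}(x')dx'$. The factor $g_j$ is bounded, and it is at least $N^{-o(1)}$ on $\mathbb B(X_j,1)$.

For $x\in\mathbb B(X_j,1)$ and $|x'-a(X_j)|\le\log\log N$, we have $k(x'|x)\ge N^{-o(1)}k(x'|X_j)$. Thus
$$H^+(x)\ge N^{-o(1)}H^+(X_j)\,P\big(|W_{j+1}|\le\log\log N\,\big|\,X_j,Y_{j+1:t}\big).$$
By Markov's inequality, the last factor is at least $1/2$ except with probability $Ce^{-c(\log\log N)^2}$. This proves the first bound in (17).

If $x\in\Gamma$ and $|u-U_j|\ge(\log N)^2$, then (3) forces every path from $x$ to have a noise or residual of size $c(\log N)^2$. By (15), $H(x)\le C^Le^{-c(\log N)^4}\le H(X_j)$. For the other $x\in\Gamma$, the densities $k(\cdot|x)$ have a common majorant $\bar k$, determined by $X_j$, with integral at most $(\log N)^C$. Given $X_j$, the ratio $\int\bar kH_{j+1,t}\big/H^+(X_j)$ has mean $\int\bar k$. Markov's inequality gives the second bound in (17).

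*Step 3: sampling error.* Let $\gamma_j$ be the unnormalized predictor started from $\mu$, and let $Z_j=(1,\gamma_j)$, so that $Z_{t+1}=(H_{j,t},\gamma_j)$. By (2) and goodness, $\gamma_j(\Gamma^c)$ is smaller than any power of $1/N$. Also $H_{j,t}\le N^C$ and $P_{j,t}\ge N^{-C}$. With the convention $P_{t_0,t_0-1}=1$, (16) gives
$$Z_j\le2N^{3\delta}P_{t_0,j-1},\qquad Z_{t+1}\ge pN^{-2\delta}P_{t_0,t},\qquad(H_{j,t}^2,\gamma_j)\le2N^{3\delta}P_{j,t}Z_{t+1}.$$
Since $P_{t_0,j-1}P_{j,t}=P_{t_0,t}$, it follows that
$$Z_j\,(H_{j,t}^2,\gamma_j)\le4N^{8\delta}Z_{t+1}^2/p.\tag{18}$$

For the SIR run, put $Z_j^N=\prod_{t_0\le l<j}(g_l,\xi_l^N)$. Then $Z_j^N\xi_j^N$ has mean $\gamma_j$. Let $H^f_{j,t}(x)=E[f(x_t)\prod_{l=j}^tg_l(x_l)\,|\,x_j=x]$. The sequence $Z_j^N(H^f_{j,t},\xi_j^N)$, for $t_0\le j\le t$, is a martingale with mean $Z_{t+1}(f,\pi_t^\mu)$ and final value $Z_{t+1}^N(f,\pi_t^{\mu,N})$.

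Modify this martingale by deleting its $j$-th increment whenever $Z_j^N>2Z_j$, which is a predictable event. The modified $j$-th increment has second moment at most $2Z_j(H_{j,t}^2,\gamma_j)/N$. Apply (18) and Chebyshev's inequality to $f$ and to the constant 1, for every terminal time in the window. Outside an event of probability $CL^2N^{8\delta}/(Npz^2)$, all the modified martingales end within $zZ_{t+1}/4$ of their means.

By induction on $j$, we then have $Z_j^N\le2Z_j$ throughout, so no increment was deleted. Taking the ratio of the final values shows that the error is at most $z$. Since $\delta$ is arbitrary, (ii) follows. ∎

*Proof of Theorem 3:* For $t\le3L$, apply Lemma 3(ii) with $\mu=\xi_0$. Now consider a run with $t_0\ge L$. By (2) and the Gaussian tails, at any given time all particles have $|s|\le C\sqrt{\log N}$ w.h.p.

Given $(X,Y)$ and the guide, the particles of the run at time $t_0$ are independent with a common law $\mu$. Let $v_l=F^{-(t_0-l)}(U_{t_0})$ for $t_0-n_0\le l\le t_0$. By (4), w.h.p. $|v_l-U_l|\le C\log\log N$. Since the guide covers the signal, the cell of $v_{t_0-n_0}$ holds at least $N^\alpha$ of its particles.

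Starting from any of these, the unweighted path stays within $\sqrt d$ of $v_l$ until time $t_0-1$, with bounded noises, with probability at least $c^{n_0}$. By (2), its contracting component is then bounded. The last step reaches $\mathbb B(X_{t_0},1)$ with probability at least $ce^{-C|S_{t_0}|^2}$. Both probabilities are $N^{-o(1)}$ w.h.p. The moment condition follows from (2), so $\mu$ is w.h.p. $N^{\alpha/2-1}$-good.

Take $\delta<\alpha/8$ and $t_1=t_0+L$. Apply Lemma 3 at time $t_1$, with $z=N^{-\alpha/8}$, to the function $x\mapsto\int_{\mathbb B(X_{t_1+1},1)}k(x'|x)dx'$. W.h.p., the law $\mu'$ from which the run samples at time $t_1+1$ gives this ball mass at least
$$\xi_{t_1+1}(\mathbb B(X_{t_1+1},1))-2N^{-\alpha/8}\ge N^{-\delta}/2.$$
For $c_0$ small, the bound on the contracting components makes $\mu'$ $(N^{-\delta}/2)$-good.

From then on, the run is SIR started from $\mu'$. Apply Lemma 3 again, from time $t_1+1$ and with $z=N^{-1/2+2\delta}$. For $2L<t-t_0\le3L$, the error exceeds $z+1/N$ with probability at most $2N^{-2\delta}+o(1)$. As $\delta$ can be arbitrarily small, the theorem follows. ∎

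## VI. Example

Let $a(x)=\mathbf Ax$ and $h(x)=\mathbf Hx$, each up to a bounded measurable perturbation. Suppose that $\mathbf A$ has $d\ge1$ eigenvalues outside the unit circle, counted with multiplicity, and none on it. Suppose also that $(\mathbf A,\mathbf H)$ is detectable.

In suitable coordinates $\mathbf A=\mathrm{diag}(\mathbf F,\mathbf A_s)$ with $\|\mathbf F^{-1}\|<1$ and $\|\mathbf A_s\|<1$, so (A1) and (A2) hold. Write $\mathbf H=(\mathbf H_u,\mathbf H_s)$. Detectability makes $(\mathbf F,\mathbf H_u)$ observable. The difference $h(x_l)-h(x'_l)$ equals $\mathbf H_u\mathbf F^l(u_0-u_0')$, up to a constant and terms controlled by the noises and by $|s_0|+|s_0'|$. Hence (A3) holds with $m=d-1$.

Table I specializes the results to one unstable mode and unperturbed dynamics. The entries are proved asymptotic bounds. The number of stable modes affects only the constants.

**TABLE I.** Lifetime and cost with one unstable linear mode.

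| Scheme | Lifetime | Particles for horizon $T$ |
|---|---|---|
| SIR | at most $N^C$ | at least $T^c$ |
| Clipping (6) | at least $\exp\{cN^{2/3}/(\log N)^2\}$ | $O((\log T)^{3/2}(\log\log T)^3)$ |
| Clipping with cell counts (7) | at least $\exp\{cN^{2/3}\}$ | $O((\log T)^{3/2})$ |
| Best selection scheme | $\exp\{\Theta(N^{2/3}\log N)\}$ | $\Theta((\log T/\log\log T)^{3/2})$ |

## VII. Conclusions

For Gaussian-noise models satisfying (A1)–(A3), we have found the exact order of the logarithm of the longest lifetime that weighting and resampling can achieve. Its exponent depends only on the number of expanding directions. Clipping at a fixed level, from a dispersed start, turns the polynomial lifetime of SIR into a stretched exponential one. It reaches the optimal exponent for a linear expanding component, and in general when combined with cell counts. Short SIR runs started from the clipped population recover nearly the Monte Carlo rate.

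Theorem 1(a) does not cover algorithms that change the proposal kernel, or that inspect new particles before choosing the remaining ancestors of the same step. Neutral modes, such as those of the navigation example in [1], are excluded. We have not determined the lifetime under the order-statistic threshold of [1], or the best exponent of rule (6) for nonlinear dynamics.
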